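\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\sd}{\mathbin{\triangle}}

\title[Tree tensor network ranks beyond submodularity]{Simultaneous Tree Tensor Network Ranks\\ beyond Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The tree tensor network ranks of a tensor on all trees are recorded by its flattening ranks. For complex tensors of order at most five, the logarithms of these ranks are known to form a pointwise maximum of graph cut functions. We show that in higher order they need not form a maximum of symmetric submodular functions of any kind. Over every field, we give an explicit tensor of order ten that violates an upper bound on one flattening in terms of others, although submodularity implies this bound. In characteristic zero, we show that such bounds can fail by an unbounded factor in the exponent, at least $(\log d)^{1/3-o(1)}$ in order $d$. As a consequence, there are complex tensors for which local linear maps on any number of copies convert only an arbitrarily small fraction of a logarithmic flattening rank into entanglement entropy.
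\end{abstract}

\maketitle

\section{Introduction}
A tensor can be stored as a tree tensor network on many different trees. On each of them, the smallest possible bond dimensions are the ranks of the flattenings induced by the edges \cite{YL}. Jovcheva, Seynnaeve, and Vannieuwenhoven \cite{JSV} determined which tuples occur in this way on a fixed tree: each bond dimension has to be at most the product of the other dimensions at either endpoint. When formats are compared or converted, however, the same tensor is viewed on several trees at once.

This raises the question: \textit{what governs the ranks that one tensor can have on several trees?} The local conditions for one tree are instances of submodularity, the law obeyed by cuts in networks and by entanglement entropy. Logarithmic ranks do not obey this law literally, but the standard counterexamples have a simple explanation.

\begin{example}\label{ex:sum}
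Consider four modes. Let $T'$ consist of two $n\times n$ identity matrices, joining mode $1$ to modes $2$ and $3$. Let $T''$ join mode $4$ to modes $2$ and $3$ in the same way. Write $r(S)$ for the rank of the flattening of $T'\oplus T''$ that separates $S$ from the other modes. Then \cite{CHLW}
\[
r(12)=r(13)=2n,\qquad r(1)=r(123)=n^2+1,
\]
so $r(1)\,r(123)\le r(12)\,r(13)$ fails for $n\ge2$. Nevertheless, $\log r$ is within $\log 2$ of the \emph{maximum} of two submodular functions, one for each summand.
\end{example}

Taking maxima destroys inequalities with several terms on the smaller side. It preserves those that bound a single term by a nonnegative combination of others.

\begin{example}\label{ex:xor}
Every symmetric submodular function $g$ with $g(\emptyset)=0$ satisfies $g(23)\le g(12)+g(13)$. The corresponding inequality $r(23)\le r(12)\,r(13)$ was proposed by Cadney, Huber, Linden, and Winter \cite{CHLW}, and proved for all complex tensors by Song, Chen, Sun, and Hu \cite{SCSH}.
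\end{example}

These examples suggest that direct sums are the only way in which ranks depart from submodularity. We show that this is false, even up to a constant factor in the exponent.

\subsection{Related work}
Carlini and Kleppe \cite{CK} characterised the possible ranks on a star graph, and \cite{JSV} extended this to every tree. Ranks on two different trees were compared by Buczy\'nska, Buczy\'nski, and Micha{\l}ek \cite{BBM} and by Garz\'on Mora and Haase \cite{GH}.

In quantum information theory, Cadney, Huber, Linden, and Winter \cite{CHLW} asked for all multiplicative inequalities among the flattening ranks of a complex tensor. They introduced a method for proving such inequalities: apply a local linear map that makes a logarithmic rank equal to an entropy, and then use strong subadditivity \cite{LR}. The list for order four was completed in \cite{SCSH}.

The closest result to ours is Cohen's solution for order five \cite{Cohen}, which also uses local maps and strong subadditivity. It states that the closed convex cone generated by the logarithmic rank vectors consists exactly of the coordinatewise maxima of graph cut functions. Our results show that from order ten onwards no description of this form is possible, whichever class of symmetric submodular functions replaces the cut functions.

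Two ingredients of our constructions have precedents. We split a product of identity matrices into summands that have small rank across different, crossing bipartitions. Such splittings are studied in the work on restricted partition rank \cite{RPR}. We also interpolate the parity function on its middle layers by a polynomial of low degree, as Alman and Williams did in their work on matrix rigidity \cite{AW}. We prove the versions that we need.

\subsection{Flattening ranks and submodular bounds}
Let $T\in\mathbb V_1\otimes\dots\otimes\mathbb V_d$ be a nonzero tensor over a field $\Bbbk$. For $S\subseteq[d]$, let $T_{(S)}$ be the flattening whose rows are indexed by the modes in $S$, and put
\[
r_T(S)=\operatorname{rank}T_{(S)},\qquad h_T(S)=\log r_T(S).
\]
All logarithms are to base $2$. We have $h_T(S)=h_T(S^c)$, and $h_T$ is subadditive on disjoint sets. Ranks add under direct sums and multiply under the modewise Kronecker product $\boxtimes$.

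We take the modes to be the leaves of our trees. Deleting an edge of a tree $G$ splits the leaves into two sets, and $\mathcal C(G)$ denotes the family of all sets arising in this way. The tree tensor network rank of $T$ on $G$ is the restriction of $r_T$ to $\mathcal C(G)$ \cite[Theorem 8.8]{YL}.

\begin{definition}[Connectivity function]
A function $g:2^{[d]}\to\mathbb R$ is a \emph{connectivity function} if $g(\emptyset)=0$ and, for all $S,S'\subseteq[d]$,
\[
g(S)=g(S^c),\qquad g(S\cap S')+g(S\cup S')\le g(S)+g(S').
\]
\end{definition}

The \emph{cut functions} $g(S)=\sum_{i\in S,\,j\notin S}w_{ij}$, with $w_{ij}=w_{ji}\ge0$, are connectivity functions. So is the \emph{entanglement entropy} $E_T$ of a nonzero complex tensor, by strong subadditivity \cite{LR}. Here $E_T(S)$ is the Shannon entropy of the squared singular values of $T_{(S)}$, normalised to sum to one. Note that $E_T\le h_T$.

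\begin{definition}[Submodular bound]
A \emph{submodular bound} is an inequality
\begin{equation}\label{eq:bound}
g(S_0)\le\sum_{S}c_S\,g(S),\qquad c_S\ge0,\quad \emptyset\ne S_0\ne[d],
\end{equation}
that is satisfied by every connectivity function $g$. It \emph{holds for $T$} if $h_T$ satisfies it, that is, if $r_T(S_0)\le\prod_S r_T(S)^{c_S}$.
\end{definition}

If some connectivity function $g\le h_T$ has $g(S_0)=h_T(S_0)$, then \eqref{eq:bound} holds for $T$. Hence, if $T$ violates a submodular bound, then $h_T$ is not a pointwise maximum of connectivity functions.

\subsection{Contributions}
We answer two questions.
\begin{enumerate}[label=Q\arabic*]
\item \textbf{Validity:} Does every submodular bound hold for every tensor?
\item \textbf{Approximate validity:} Is there a constant $C$, independent of the order, such that $h_T(S_0)\le C\sum_S c_S\,h_T(S)$ for every submodular bound and every tensor?
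\end{enumerate}
Theorem \ref{thm:ten} answers Q1 negatively over every field and in every order $d\ge10$. Theorem \ref{thm:gap} answers Q2 negatively over every field of characteristic zero: in order $d$, the factor $C$ must be at least $(\log d)^{1/3-o(1)}$. Both constructions are explicit.

\subsection{Outline}
Section \ref{sec:two} shows that submodular bounds do hold when they involve only two trees. Section \ref{sec:ten} gives the example of order ten, and Section \ref{sec:gap} proves that the gap is unbounded. Section \ref{sec:consequences} derives consequences for constructions of tensors with prescribed ranks and for local rescaling.

\section{The case of two trees}\label{sec:two}
For two trees, cut functions already account for all ranks.

\begin{proposition}[Two trees]\label{prop:two}
Let $G,G'$ be trees with leaf set $[d]$, let $T\neq0$, and let $S_0\in\mathcal C(G)$. There is a cut function $g$ with $g(S_0)=h_T(S_0)$ and $g\le h_T$ on $\mathcal C(G)\cup\mathcal C(G')$. Hence every submodular bound involving only sets from two trees holds for all tensors.
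\end{proposition}

\begin{proof}
Deleting the edge of $S_0$ splits $G$ into rooted trees $G_1$ and $G_2$ with leaf sets $S_0$ and $S_0^c$. Orient $G_1$ away from its root and $G_2$ towards its root, and leave $G'$ undirected. Give each edge the capacity $h_T(S)$, where $S$ is one of its sides. Add an arc of infinite capacity from each leaf of $G_1$ to the corresponding leaf of $G'$, and from each remaining leaf of $G'$ to the corresponding leaf of $G_2$. The roots of $G_1$ and $G_2$ are the source and the sink.

Consider a cut of finite capacity. Let $X$ be the set of leaves of $G'$ on the source side. Let $A\subseteq S_0$ and $B\subseteq S_0^c$ be the sets of leaves that lie below a cut arc of $G_1$ and $G_2$, respectively. Then $S_0\setminus A\subseteq X$ and $S_0^c\setminus B\subseteq X^c$. The rank of a flattening of a tensor network is at most the product of the bond dimensions in any cut separating its row modes from its column modes. Together with subadditivity, this shows that the capacity is at least $h_T(A)+h_T(B)+h_T(X)$.

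Choose $r_T(A)$ multi-indices on $A$ whose rows span the row space of $T_{(A)}$, and do the same for $B$. Restricting $T_{(S_0)}$ to these multi-indices preserves its rank. The result consists of $r_T(A)r_T(B)$ blocks, each of which is a submatrix of $T_{(X)}$. The capacity is therefore at least $h_T(S_0)$.

By the max-flow min-cut theorem, there is a flow of value $h_T(S_0)$, which we decompose into paths. Each path descends $G_1$ to a leaf $i$, follows $G'$ to a leaf $j\in S_0^c$, and ascends $G_2$. Let $w_{ij}=w_{ji}$ be the flow on this path, let all other weights be zero, and let $g$ be the resulting cut function. Then $g(S_0)=h_T(S_0)$. If $S$ is a side of an edge of $G_1$, $G_2$ or $G'$, then $g(S)$ is the flow through that edge, so $g(S)\le h_T(S)$.
\end{proof}

\section{A counterexample of order ten}\label{sec:ten}
Both of our submodular bounds come from the next lemma. Its second part says that $g$ is nearly additive over blocks that are nearly independent.

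\begin{lemma}\label{lem:sub}
Let $g$ be a connectivity function. Then $g\ge0$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $g(S\sd S')\le g(S)+g(S')$, where $\sd$ denotes the symmetric difference.
\item If $Q_1,\dots,Q_m$ are pairwise disjoint and $L_k\subseteq Q_k$ for every $k$, then
\[
g\Bigl(\bigcup_k Q_k\Bigr)+\sum_k g(L_k)\le g\Bigl(\bigcup_k L_k\Bigr)+\sum_k g(Q_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Submodularity for $S$ and $S^c$ gives $g\ge0$. For $S$ and $(S')^c$ it gives $g(S\setminus S')+g(S'\setminus S)\le g(S)+g(S')$, and the left side is at least $g(S\sd S')$. For (ii), put $P_k=Q_1\cup\dots\cup Q_k\cup L_{k+1}\cup\dots\cup L_m$. Then $g(P_k)+g(L_k)\le g(P_{k-1})+g(Q_k)$. Summing over $k$ proves the claim.
\end{proof}

Label ten modes by $0$ and $a_k,b_k,c_k$ for $k=1,2,3$. Put
\begin{gather*}
L_k=\{b_k,c_k\},\qquad Q_k=\{a_k,b_k,c_k\},\qquad L=L_1\cup L_2\cup L_3,\\
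S_0=\{0,b_1,b_2,b_3\},\qquad S_k=S_0\sd L_k.
\end{gather*}

\begin{lemma}\label{lem:tenbound}
Every connectivity function on these modes satisfies
\begin{equation}\label{eq:ten}
4g(S_0)\le g(L)+\sum_{k=1}^3\bigl(g(S_k)+g(Q_k)+g(\{b_k\})\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:sub}(i) gives the four inequalities
\[
g(S_0)\le g(S_k)+g(L_k)\quad(k=1,2,3),\qquad g(S_0)\le g(\{0\})+\sum_k g(\{b_k\}).
\]
Add them, use $g(\{0\})=g(Q_1\cup Q_2\cup Q_3)$, and apply Lemma \ref{lem:sub}(ii).
\end{proof}

The tensor is built from the anticommutation relations on an exterior algebra.

\begin{lemma}[Splitting two identity matrices]\label{lem:split}
Let $D(i,j,\beta,\gamma)=\delta_{ij}\delta_{\beta\gamma}$, where $i,j\in[n]$ and $\beta,\gamma\in[2^n]$. Over every field, $D=X+Y$, where $X$ has rank at most $2^n$ across $(i,\beta\mid j,\gamma)$, and $Y$ has rank at most $2^n$ across $(i,\gamma\mid j,\beta)$.
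\end{lemma}

\begin{proof}
On $\Lambda(\Bbbk^n)$, let $\varepsilon_j$ be exterior multiplication by the $j$th basis vector, and let $\iota_i$ be contraction with the $i$th dual basis vector. Then $\iota_i\varepsilon_j+\varepsilon_j\iota_i=\delta_{ij}\,\mathrm{Id}$. Take
\[
X(i,j,\beta,\gamma)=\sum_{\mu=1}^{2^n}(\iota_i)_{\beta\mu}(\varepsilon_j)_{\mu\gamma},\qquad
Y(i,j,\beta,\gamma)=\sum_{\mu=1}^{2^n}(\varepsilon_j)_{\beta\mu}(\iota_i)_{\mu\gamma}.
\]
These formulas exhibit the required factorisations.
\end{proof}

Across both of these bipartitions, $D$ itself has rank $n2^n$.

\begin{theorem}[Failure in order ten]\label{thm:ten}
Over every field and for every $n\ge700$, there is a nonzero tensor $T$ of order ten with
\[
r_T(S_0)^4>\frac{n}{700}\;r_T(L)\prod_{k=1}^3 r_T(S_k)\,r_T(Q_k)\,r_T(\{b_k\}).
\]
In particular, in every order $d\ge10$ some tensor violates a submodular bound.
\end{theorem}

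\begin{proof}
With $D,X,Y$ as in Lemma \ref{lem:split}, put
\begin{equation}\label{eq:T}
T=D\otimes D\otimes D-X\otimes D\otimes D-D\otimes X\otimes D-D\otimes D\otimes X.
\end{equation}
The indices $j,\beta,\gamma$ of the $k$th factor belong to the modes $a_k,b_k,c_k$. The three indices $i$ together form mode $0$. Let $R=(n2^n)^3$.

The set $S_0$ splits every factor as $(i,\beta\mid j,\gamma)$. Across it, the first term of \eqref{eq:T} has rank $R$ and each other term has rank at most $R/n$. Thus $r_T(S_0)\ge(1-3/n)R$.

The set $S_1$ splits the first factor as $(i,\gamma\mid j,\beta)$ and the others as before. Combining the first two terms of \eqref{eq:T} gives
\[
T=Y\otimes D\otimes D-D\otimes X\otimes D-D\otimes D\otimes X,
\]
where every term has rank at most $R/n$ across $S_1$. By symmetry, $r_T(S_k)\le3R/n$ for $k=1,2,3$.

The set $L$ splits every factor as $(i,j\mid\beta,\gamma)$. Across this bipartition, $D$ has rank one and $X$ has rank at most $n^2$. Hence $r_T(L)\le3n^2+1$.

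Next, $T=D\otimes U-X\otimes U'$ for tensors $U,U'$ on the last two factors. The only index of the first factor outside $Q_1$ is $i$, so $r_T(Q_1)\le2n$. The same holds for $Q_2$ and $Q_3$. Finally, $r_T(\{b_k\})\le2^n$.

The product of the ranks on the right side of the statement is therefore at most $216(3n^2+1)R^4/n^3<649R^4/n$. For $n\ge700$ we have $(1-3/n)^4>0.98>649/700$, which proves the inequality. Thus $T$ violates \eqref{eq:ten}. For $d>10$, add modes of dimension one and place them on the same side as mode $0$ in every set.
\end{proof}

\begin{remark}
The sets in \eqref{eq:ten} fit on six trees: one for each of $S_0,S_1,S_2,S_3,L$, and one for $Q_1,Q_2,Q_3$. Each correction in \eqref{eq:T} saves a factor of about $n$ on one of the sets $S_k$ and costs a factor $n^2$ on $L$. For a connectivity function, Lemma \ref{lem:sub}(ii) would force the three costs to accumulate. For the tensor they occur in different summands, so the factor $n^2$ is paid only once.
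\end{remark}

\section{An unbounded gap}\label{sec:gap}
The saving in Theorem \ref{thm:ten} is small compared with the ranks involved. We now construct tensors for which the sets $S_k$ lose almost all of their logarithmic rank. Throughout this section, $\Bbbk$ has characteristic zero.

Fix $m\ge2$. Let $s$ range over $\mathbb Z_m$ and $x$ over $\{0,1\}^m$, with the coordinates of $x$ also indexed by $\mathbb Z_m$. For each pair $(s,x)$ take one \emph{input} mode and one \emph{output} mode, so that $d=m2^{m+1}$. Let $I$ be the set of all input modes. For $s,k,l\in\mathbb Z_m$, define the following sets.
\begin{itemize}
\item $Q_s$ consists of all modes with first label $s$.
\item $X_{s,k}$ consists of both modes of each pair $(s,x)$ with $x_k=1$.
\item $S_k=I\sd\bigcup_sX_{s,k}$ and $L_l=\bigcup_sX_{s,s+l}$.
\end{itemize}
In this section $I$ is the set on the left side of the bound.

\begin{lemma}\label{lem:gapbound}
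Every connectivity function $g$ on these modes satisfies $g(I)\le B(g)$, where
\[
B(g)=\frac1m\sum_{k}g(S_k)+\frac1m\sum_l g(L_l)+\sum_s g(Q_s).
\]
\end{lemma}

\begin{proof}
The two parts of Lemma \ref{lem:sub} give
\[
g(I)\le g(S_k)+\sum_sg(X_{s,k}),\qquad \sum_sg(X_{s,s+l})\le g(L_l)+\sum_sg(Q_s).
\]
Average the first inequality over $k$ and the second over $l$. Each $X_{s,k}$ occurs exactly once in both averages.
\end{proof}

The tensor will be a linear combination of tensors of minors. Give each mode the space $\Lambda(\Bbbk^K)$, and put $t=m2^mK$. There are then $t$ input generators $\theta_a$ and $t$ output generators $\eta_b$, both indexed by triples $(s,x,\kappa)$ with $\kappa\in[K]$. Order the generators mode by mode, with the inputs first. The ordered monomials identify the exterior algebra on all generators with the tensor product of the $d$ spaces. For a $t\times t$ matrix $A$, put
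\[
\Gamma(A)=\prod_{a}\Bigl(1+\theta_a\sum_bA_{ab}\eta_b\Bigr).
\]
The factors are even, so they commute. For index sets $\alpha,\beta$ of the same size $j$, the coefficient of $\theta_\alpha\eta_\beta$ is $(-1)^{j(j-1)/2}\det A[\alpha,\beta]$. Hence $\Gamma(A)_{(I)}$ is the matrix of the induced map $\Lambda(A)$ on $\Lambda(\Bbbk^t)$, up to row signs that do not depend on $A$.

We say that the entry $A_{ab}$ \emph{crosses} $S$ if exactly one of the modes of $\theta_a$ and $\eta_b$ lies in $S$.

\begin{lemma}[Ranks of tensors of minors]\label{lem:minors}
Let $S$ be a set of modes.
\begin{enumerate}[label=(\roman*)]
\item If at most $\rho$ rows of $A$ contain a nonzero entry crossing $S$, then $\Gamma(A)$ has rank at most $2^{d+\rho}$ across $S$.
\item Suppose that $A$ has entries in $\Bbbk[y]$, and that all entries crossing $S$ are divisible by $y$. Then the coefficient of $y^j$ in $\Gamma(A)$ has rank at most $2^d(j+1)\sum_{i\le j}\binom ti$ across $S$.
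\end{enumerate}
\end{lemma}

\begin{proof}
Call $uv$ a \emph{split product} if $u$ involves only generators of modes in $S$, and $v$ only generators of modes in $S^c$. Decompose $u$ and $v$ according to the parity of their degree in each mode. For each of the $2^d$ choices of parities, the sign needed to reorder the generators is constant. A split product therefore has rank at most $2^d$ across $S$.

Write $\sum_bA_{ab}\eta_b=\ell_a+\ell_a'$, where $\ell_a'$ collects the crossing entries. Since $\theta_a^2=0$,
\[
\Gamma(A)=\prod_a(1+\theta_a\ell_a)\cdot\sum_{\alpha}\prod_{a\in\alpha}\theta_a\ell_a',
\]
where $\alpha$ ranges over all sets of rows. Each of $1+\theta_a\ell_a$, $\theta_a$ and $\ell'_a$ involves generators from only one side. Thus each $\alpha$ contributes a split product. In (i), at most $2^\rho$ of these are nonzero. In (ii), the contribution of $\alpha$ is $y^{|\alpha|}$ times a split product with coefficients in $\Bbbk[y]$. Its coefficient of $y^j$ vanishes if $|\alpha|>j$, and is otherwise a sum of at most $j+1$ split products.
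\end{proof}

Let $\tau_k$ be the $t\times t$ permutation matrix that flips the coordinate $x_k$ and fixes all other labels. The matrices $\tau_k$ are commuting involutions. The characters of $\{0,1\}^m$, taken separately for each $(s,\kappa)$, form a common eigenbasis. Index this basis by $[t]$, and let $\chi_k\in\{\pm1\}^t$ list the eigenvalues of $\tau_k$. The vectors $\chi_k$ are orthogonal to each other and to the all-ones vector. For $\alpha\subseteq[t]$, put
\[
N_k(\alpha)=\#\{a\in\alpha:\chi_k(a)=-1\}\in\{0,\dots,t/2\}.
\]
The next lemma shows that, for sets of size $t/2$, only a few of these numbers can be far from $t/4$ at the same time.

\begin{lemma}[Few large deviations]\label{lem:bessel}
Let $\delta>0$. If $|\alpha|=t/2$, then $|N_k(\alpha)-t/4|>\delta t/2$ for at most $1/(4\delta^2)$ values of $k$.
\end{lemma}

\begin{proof}
Let $v\in\{\pm1\}^t$ equal $1$ exactly on $\alpha$. Then $N_k(\alpha)-t/4=-\langle v,\chi_k\rangle/4$. Bessel's inequality gives $\sum_k\langle v,\chi_k\rangle^2\le t^2$, and each value of $k$ in question contributes more than $4\delta^2t^2$.
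\end{proof}

We can now prove the main result. Let $H$ denote the binary entropy function.

\begin{theorem}[Unbounded gap]\label{thm:gap}
Let $\Bbbk$ have characteristic zero, and let $m\ge8$. There is a tensor $T$ of order $m2^{m+1}$ with $h_T(I)>0$ and
\[
B(h_T)\le\frac{\log m}{m^{1/3}}\,h_T(I).
\]
In particular, every connectivity function $g\le h_T$ satisfies $g(I)\le m^{-1/3}(\log m)\,h_T(I)$.
\end{theorem}

\begin{proof}
Put $\delta=m^{-1/3}\le1/2$ and $w=\lfloor\delta t/2\rfloor$. We keep $m$ fixed and let $K$, and hence $t$, tend to infinity. Implied constants may depend on $m$. Note that $t$ is divisible by $4$.

\textbf{Construction.} For variables $z=(z_k)_{k\in\mathbb Z_m}$, put
\[
A(z)=\prod_k\Bigl(\frac{1+z_k}{2}\,\mathrm{Id}+\frac{1-z_k}{2}\,\tau_k\Bigr).
\]
The $k$th factor has eigenvalue $1$ where $\chi_k=1$, and eigenvalue $z_k$ where $\chi_k=-1$. After row and column operations independent of $z$, the matrix $\Gamma(A(z))_{(I)}$ is therefore diagonal, with entries $\prod_kz_k^{N_k(\alpha)}$ for $\alpha\subseteq[t]$. In particular, $\Gamma(A(z))$ has degree at most $t/2$ in each variable.

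Let $\Phi(z)$ be the component of $\Gamma(A(z))$ of degree $t/2$ in the input generators. It keeps the diagonal entries with $|\alpha|=t/2$. By interpolation, $\Phi(z)$ is a linear combination, with constant coefficients, of the tensors $\Gamma(uA(z))$ for $u=0,1,\dots,t$.

Let $p$ be the polynomial of degree at most $2w$ with $p(N)=(-1)^N$ for all integers $N$ satisfying $|N-t/4|\le w$. Put $f(N)=(-1)^Np(N)$. On polynomials in one variable $\zeta$ of degree at most $t/2$, define a linear functional by $\lambda(\zeta^N)=f(N)$. We use three descriptions of it.
\begin{enumerate}[label=(\alph*)]
\item Like every functional on this space, $\lambda$ is a linear combination of $t/2+1$ point evaluations.
\item It is a linear combination of the Taylor coefficients of orders at most $2w$ at $\zeta=-1$. Indeed, the $j$th Taylor coefficient of $\zeta^N$ is $(-1)^{N-j}\binom Nj$, and $p(N)$ is a linear combination of the $\binom Nj$ with $j\le2w$.
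\item We have $\lambda=\mathrm{ev}_1-\mu$, where $\mathrm{ev}_1$ is evaluation at $1$, and $\mu(\zeta^N)=1-f(N)$ vanishes for $|N-t/4|\le\delta t/2$.
\end{enumerate}
Let $T$ be the tensor obtained by applying $\lambda$ to $\Phi(z)$ in each of the $m$ variables.

\textbf{The set $I$.} In the diagonal form above, $T_{(I)}$ has the entry $\prod_kf(N_k(\alpha))$ for each $\alpha$ of size $t/2$. This entry is $1$ if $|N_k(\alpha)-t/4|\le\delta t/2$ for all $k$. For a uniformly random subset $\alpha\subseteq[t]$, the number $N_k(\alpha)$ is binomial with parameters $t/2$ and $1/2$. Hoeffding's inequality gives
\[
2^t\ge r_T(I)\ge\binom{t}{t/2}-2m\,e^{-\delta^2t}\,2^t.
\]
Hence $h_T(I)=t-O(\log t)$.

\textbf{The sets $Q_s$.} By (a), $T$ is a linear combination of at most $(t+1)^{m+1}$ tensors $\Gamma(uA(z))$ with scalar values of $u$ and $z$. The matrix $A(z)$ preserves the label $s$, so none of its nonzero entries crosses $Q_s$. Lemma \ref{lem:minors}(i) gives $h_T(Q_s)=O(\log t)$.

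\textbf{The sets $S_k$.} The set $S_k$ consists of the inputs with $x_k=0$ and the outputs with $x_k=1$. An entry thus crosses $S_k$ exactly when its row and column have the same coordinate $x_k$. All factors of $A(z)$ other than the $k$th preserve this coordinate. Every crossing entry is therefore divisible by $y=1+z_k$.

Use (b) for the variable $z_k$ and (a) for the others. This writes $T$ as a linear combination of $t^{O(1)}$ tensors to which Lemma \ref{lem:minors}(ii) applies with $j\le2w\le\delta t$. Since $\sum_{i\le\delta t}\binom ti\le2^{H(\delta)t}$, we obtain
\[
h_T(S_k)\le H(\delta)\,t+O(\log t).
\]

\textbf{The sets $L_l$.} By (c), $T=\sum_{J\subseteq\mathbb Z_m}(-1)^{|J|}T_J$. Here $T_J$ is obtained from $\Phi(z)$ by applying $\mu$ in the variables $z_k$ with $k\in J$, and setting the other variables to $1$. The flattening of $T_J$ along $I$ has the diagonal entries $\prod_{k\in J}(1-f(N_k(\alpha)))$ for $|\alpha|=t/2$, and all its other entries vanish. By Lemma \ref{lem:bessel}, $T_J=0$ whenever $|J|>1/(4\delta^2)$.

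Each remaining $T_J$ is a linear combination of $t^{O(1)}$ tensors $\Gamma(uA(z))$ with $z_k=1$ for all $k\notin J$. For these values, $A(z)$ preserves $s$ and every coordinate $x_k$ with $k\notin J$. A row with first label $s$ can then contain a nonzero entry crossing $L_l$ only if $s+l\in J$. There are $|J|\,t/m$ such rows, so Lemma \ref{lem:minors}(i) gives
\[
h_T(L_l)\le\frac{t}{4\delta^2m}+O(\log t).
\]

\textbf{Conclusion.} Using $H(\delta)\le\delta\log(e/\delta)$, the four estimates give
\[
\limsup_{K\to\infty}\frac{B(h_T)}{h_T(I)}\le H(\delta)+\frac1{4\delta^2m}\le\frac{\log e+\frac13\log m+\frac14}{m^{1/3}}<\frac{\log m}{m^{1/3}},
\]
where the last step uses $m\ge8$. Any sufficiently large $K$ therefore works. If $g\le h_T$ is a connectivity function, then $g(I)\le B(g)\le B(h_T)$ by Lemma \ref{lem:gapbound}.
\end{proof}

For an arbitrary large order $d$, take the largest $m$ with $m2^{m+1}\le d$ and add modes of dimension one as before. Then $m\sim\log d$. Our questions are thus answered as follows.

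\begin{enumerate}[label=A\arabic*]
\item \textbf{Validity:} Submodular bounds involving at most two trees always hold. Over every field and in every order $d\ge10$, some submodular bound involving six trees fails.
\item \textbf{Approximate validity:} In characteristic zero, no constant $C$ suffices. In order $d$, it must be at least a constant multiple of $(\log d)^{1/3}/\log\log d$.
\end{enumerate}

\section{Consequences for constructions and local rescaling}\label{sec:consequences}
Tensors with prescribed ranks are usually assembled from simple pieces by direct sums and Kronecker products, as in Example \ref{ex:sum}. Call a nonzero tensor \emph{submodular} if $h_T$ is a connectivity function. Over $\mathbb C$, this includes every tensor for which each flattening has equal nonzero singular values, since then $h_T=E_T$. Graph tensors and stabiliser states are examples. No supply of such pieces is sufficient.

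\begin{corollary}[Insufficiency of submodular tensors]\label{cor:cone}
Fix a field and an order $d\ge10$. Consider all tensors obtained from submodular tensors by repeated direct sums and Kronecker products. The closed convex cone generated by their functions $h_T$ is strictly smaller than the cone generated by the functions $h_T$ of all nonzero tensors.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:ten}, it suffices to show that both operations preserve a submodular bound \eqref{eq:bound}. This is clear for Kronecker products. Testing \eqref{eq:bound} on the cut function of a single edge across $S_0$ shows that $c=\sum_Sc_S\ge1$. Suppose that the bound holds for $T'$ and $T''$. Let $T=T'\oplus T''$ and $p_S=r_{T'}(S)/r_T(S)$. Then
\[
\frac{r_T(S_0)}{\prod_Sr_T(S)^{c_S}}\le\prod_Sp_S^{c_S}+\prod_S(1-p_S)^{c_S}\le\prod_Sp_S^{c_S/c}+\prod_S(1-p_S)^{c_S/c}\le1,
\]
by the inequality of arithmetic and geometric means.
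\end{proof}

For a single mode $i$ of a complex tensor, a change of basis in $\mathbb V_i$ makes all nonzero singular values of $T_{(\{i\})}$ equal. This is the step that turns a rank into an entropy in \cite{CHLW}. One might hope to do the same for any edge of a tree, at least asymptotically, by acting on each mode of many copies of $T$. The largest entropy reachable by local maps is the quantity that defines the lower quantum functional of Christandl, Vrana, and Zuiddam \cite{CVZ} for that bipartition. It turns out that not even a fixed fraction of the logarithmic rank can be guaranteed.

\begin{corollary}[Rank that cannot be converted into entropy]\label{cor:filter}
For every $\epsilon\in(0,1)$, there are a complex tensor $T$, of order depending on $\epsilon$, and a set of modes $I$ with $r_T(I)>1$, such that the following holds. For every $N\ge1$ and all linear maps $M_i$ on $\mathbb V_i^{\otimes N}$ with $U=(M_1\otimes\dots\otimes M_d)\,T^{\boxtimes N}\ne0$, we have
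\[
E_U(I)\le\epsilon N\log r_T(I).
\]
If the maps $M_i$ are invertible, then the ratio of the largest to the smallest nonzero singular value of $U_{(I)}$ is at least $r_T(I)^{(1-\epsilon)N/2}$.
\end{corollary}

\begin{proof}
Take $T$ from Theorem \ref{thm:gap} with $m^{-1/3}\log m\le\epsilon$. Local maps do not increase ranks, so $E_U\le h_U\le Nh_T$. Thus $E_U/N$ is a connectivity function below $h_T$, and the first claim follows.

If the maps are invertible, then $U_{(I)}$ has $R=r_T(I)^N$ nonzero singular values. Let $\nu$ be the ratio in question. Each normalised squared singular value is at most $\nu^2/R$, so $E_U(I)\ge\log R-2\log\nu$. Comparing the two estimates proves the second claim.
\end{proof}

Over $\mathbb C$, all submodular bounds hold in orders at most five by \cite{Cohen}. We have not determined whether they hold in orders six to nine, or when they involve three, four or five trees. We also do not know whether the growth rate in Theorem \ref{thm:gap} is optimal.

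\end{document}
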